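# Tight Limits and an Approximation Scheme for the Critical Energy of Lossless Power Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy method certifies transient stability up to a critical energy, that of the closest unstable equilibrium point. Convex certificates have been advocated on the grounds that this quantity is NP-hard to compute. This paper proves that assertion and determines how well the critical energy can be approximated. The setting is the lossless structure-preserving model with $n$ buses and equilibrium line angles at most a fixed $\gamma<\pi/2$.

A closed-form quadratic certificate is within a factor $O(n)$ of the critical energy, and within $O(\sqrt n)$ when all lines are identical. Both exponents are optimal unless P = NP. A factor $n^{1-\varepsilon}$ is NP-hard on unloaded planar grids of maximum degree three, and a factor $n^{1/2-\varepsilon}$ is NP-hard on unloaded grids with identical lines.

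In contrast, suppose that the ratio of the minimum cut to the weakest line is bounded, as in sparse grids with comparable lines. Then one matrix inversion and quadratically many further operations give a rigorous lower bound on the critical energy. This bound is at least $1-\varepsilon$ times the critical energy at some $\varepsilon$-close injection profile. The constant in the running time grows very rapidly with the ratio and with $1/\varepsilon$.

## I. Introduction

### A. Motivation

Direct methods replace the simulation of post-fault dynamics by a comparison of two numbers. If the energy acquired during a fault stays below a critical value, the grid returns to its operating point. The largest value that works for every disturbance is the energy of the closest unstable equilibrium point (UEP) [3], [4]. It does not depend on the fault, the inertias or the dampings, so it is the natural quantity to compute off-line.

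Finding it is an old difficulty. A grid can have exponentially many equilibria, and a search that misses the relevant one gives an unsafe answer. Vu and Turitsyn [1] state, without proof, that finding the critical UEP is NP-hard in general. They propose instead convex certificates inside the polytope where line angles are at most $\pi/2$.

Two questions remain. How much is lost by staying in that polytope, and could another efficient method lose less? Does the computational obstacle persist for grids whose lines are of comparable strength?

### B. Novelty

We answer both questions for the lossless model used in [1], with equilibrium line angles at most $\gamma<\pi/2$.

First, we find the best possible worst-case exponent. A quadratic bound built on the sector inequality of [1] loses a factor $O(n)$. Unless P = NP, no polynomial-time method guarantees $n^{1-\varepsilon}$, even on planar grids of degree at most three with zero injections and two line strengths. For identical lines on arbitrary graphs, the optimal exponent is $1/2$.

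Second, we show that size alone is not the obstacle. Let $\rho$ be the minimum cut divided by the strength of the weakest line. We prove that an almost optimal escape from the operating point is generated by a cluster of electrically close lines, whose number depends only on $\rho$, $\gamma$ and the accuracy. Searching these clusters gives an approximation scheme. Its output is always a valid certificate for the given grid. Its accuracy holds in the backward sense, that is, after a small change of the injections.

### C. Relevant Work

The closest UEP method is developed in [3], [4], and numerical searches for this point include [5], [6]. Convex lower bounds appear in [7]–[9]. In particular, Chertkov [9] expresses the least energy on the boundary of the polytope through at most two convex programs per line. That level is a lower bound for the critical energy studied here, and can be far below it. The lower bound in Theorem 1 is essentially in [7], and the upper bound uses the classical cutset idea [2], [10].

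NP-hardness is known for AC feasibility [11], [12] and for the existence of a nonzero stable state in a weighted Kuramoto network [13]. Those results concern the existence of solutions. We are not aware of an earlier approximation threshold or approximation scheme for the critical energy.

Our combinatorial problem is related to embedding a weighted graph in a line [14] and to weak partition [15]. The splitting into clusters is in the spirit of concentration-compactness [16]. Standard facts on electrical networks are in [17].

Section II gives the model and Section III the problems. Section IV states the results, and Section V works out two examples. Proofs are in the Appendix.

## II. Network Model

The grid is a connected simple graph with $n\ge2$ buses and a set $\mathcal E$ of $\ell$ arbitrarily oriented lines. Line $e=\{k,j\}$ has strength $a_e=a_{kj}>0$. The structure-preserving model [2] is

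$$m_k\ddot\delta_k+d_k\dot\delta_k+\sum_j a_{kj}\sin(\delta_k-\delta_j)=P_k. \tag{1}$$

Here $d_k>0$ and $\sum_kP_k=0$, with $m_k>0$ at generators and $m_k=0$ at loads. Angles are real and are taken modulo a common shift. Equilibria that differ by full turns of some buses count as different.

**Assumption 1.** There is an equilibrium $\delta^*$ whose line angles $\theta_e=\delta_k^*-\delta_j^*$ satisfy $|\theta_e|\le\gamma<\pi/2$.

Write $x=\delta-\delta^*$ and $y_e=y_e(x)=x_k-x_j$. The equilibria are the critical points of the potential energy

$$U(x)=\sum_e a_e\big[\cos\theta_e-\cos(\theta_e+y_e)-y_e\sin\theta_e\big].$$

The total energy $V=U+\frac12\sum_k m_k\dot\delta_k^2$ satisfies $\dot V=-\sum_k d_k\dot\delta_k^2$.

Let $\mathcal P$ be the polytope $|\theta_e+y_e|\le\pi/2$, $e\in\mathcal E$. The potential is strictly convex there. Hence any injection profile has at most one equilibrium in $\mathcal P$, called its operating point. With $\nu=\pi/2-\gamma$ and $g=(1-\sin\gamma)/\nu$, the sector inequality of [1] is

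$$y_e\big[\sin(\theta_e+y_e)-\sin\theta_e\big]\ge g\,y_e^2\quad\text{on }\mathcal P. \tag{2}$$

Put $k_e=a_e\cos\theta_e$, and let $L$ be the Laplacian with these weights. We use the norms

$$\|x\|^2=\langle x,x\rangle=\sum_e k_ey_e^2,\qquad \|\Delta P\|_*^2=\Delta P^TL^\dagger\Delta P.$$

Gradients refer to this inner product. Changing $P$ to $P+Lp$ changes the potential to $U-\langle p,\cdot\rangle$, up to a constant, and $\|Lp\|_*=\|p\|$.

Finally, let $\lambda$ be the least total strength of a cut, and set $\rho=\lambda/a_{\min}$, where $a_{\min}=\min_e a_e$. Let $\bar R$ be the largest effective resistance between the ends of a line when the conductances are $a_e$.

## III. Critical Energy Problems

### A. Contingency Screening by Energy

The *height* of a continuous path is the maximum of $U$ along it. The *critical energy* is

$$E_{\rm cr}=E_{\rm cr}(P)=\inf\{\text{height of a path from }0\text{ to another equilibrium}\}.$$

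Under the usual hyperbolicity assumptions, this is the energy of the closest UEP [3], [4]. We do not need those assumptions. Let $\mathcal A$ be the basin of $0$ for the gradient flow $\dot x=-\nabla U(x)$.

**Lemma 1.** *Under Assumption 1:*

*(a) Every path from $0$ of height below $E_{\rm cr}$ lies in $\mathcal A$.*

*(b) For all $c>E_{\rm cr}$ and $\tau>0$, some point of $\partial\mathcal A$ has $U<c$ and $\|\nabla U\|<\tau$.*

*(c) If a state has $V<E_{\rm cr}$ and its angles lie on a path as in (a), then its trajectory under (1) converges to $\delta^*$.*

*Proof:* See Appendix A. □

Any higher level admits another equilibrium, so the threshold in (c) is exact.

### B. Problem Formulation

To *approximate within a factor $K$* means to return a number in $[E_{\rm cr}/K,\,E_{\rm cr}]$.

**(Q1) General grids:** *Find the best factor that can be guaranteed in polynomial time.*

**(Q2) Grids with comparable lines:** *For bounded $\rho$, compute a valid and almost optimal energy level in polynomial time.*

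## IV. Energy Certificates and Their Limits

### A. A Quadratic Certificate

**Theorem 1.** *Under Assumption 1, let $E_{\rm q}=g\nu^2/(2\bar R)$. Then*

$$E_{\rm q}\le E_{\rm cr}\le2\lambda=\frac{4\lambda\bar R}{g\nu^2}\,E_{\rm q}.$$

*Moreover $\lambda\bar R\le\min\{\rho,n-1\}$. If all lines have the same strength, then $\lambda\bar R\le9\sqrt n$.*

*Proof:* See Appendix B. □

### B. Optimality of the Exponents

Let $H$ be a connected plane multigraph with oriented edges of positive integer lengths $w_e$. A *folding* is a nonzero vector $s\in\{0,\pm1\}^{E(H)}$ such that the numbers $w_es_e$ are the edge differences of a function on the vertices.

**Lemma 2.** *Deciding whether a folding exists is NP-hard, even with lengths written in unary.*

*Proof:* See Appendix C. □

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$. For $P=0$ and $\delta^*=0$, it is NP-hard to approximate $E_{\rm cr}$*

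*(a) within $n^{1-\varepsilon}$, on planar grids of maximum degree three whose line strengths are $1$ and one integer $\Lambda\le n$;*

*(b) within $n^{1/2-\varepsilon}$, on grids whose lines all have strength $1$.*

*Proof:* See Appendix D. □

**Remark 1.** The reduction gives a high critical energy exactly when no folding exists. Unless NP = coNP, lower bounds of the quality in Theorem 2 therefore do not always have short, efficiently checkable proofs. Unlimited off-line time for finding a certificate does not remove the obstacle.

**Remark 2.** The obstacle is not tied to the energy function. Consider the ellipsoids $\sum_e a_ey_e^2+\sum_k m_k\dot\delta_k^2<2c$. They lie in the region of attraction for $c\le E_{\rm cr}$. The proof also bounds $\sum_e a_ey_e^2$ at the extra equilibrium that it constructs. So the largest safe $c$ is hard to approximate within the same factors, whichever Lyapunov function is used.

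### C. Localization of the Escape Path

In this subsection and the next, we divide $a$ and $P$ by $a_{\min}$, so that $a_{\min}=1$. Put $\chi=\cos\gamma$ and $r=\nu\sqrt\chi/4$. Separate the potential as

$$U(x)=\tfrac12\|x\|^2+\sum_e a_eh_e(y_e),\qquad h_e(0)=h_e'(0)=0,\quad |h_e''(y)|\le\min\{|y|,2\}. \tag{3}$$

The bound holds because $h_e''(y)=\cos(\theta_e+y)-\cos\theta_e$.

Define $v_e$ by $\langle v_e,x\rangle=y_e(x)$. It is the linearized response of the grid to a unit transfer across line $e$. For $\alpha\in\mathbb R^{\mathcal E}$, set

$$z(\alpha)=\sum_e\alpha_ev_e,\qquad \|\alpha\|_{\mathcal E}^2=\sum_e\frac{\alpha_e^2}{k_e},\qquad \xi_e(\alpha)=\alpha_e+a_eh_e'\big(y_e(z(\alpha))\big).$$

Cauchy–Schwarz gives $\|z(\alpha)\|\le\|\alpha\|_{\mathcal E}$. Since $\nabla U(z(\alpha))=z(\xi(\alpha))$, a small residual $\xi$ means a small power mismatch.

Given a tolerance $q\in(0,1)$, use the scales

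$$\tau_j=q\,\big(q/(2\rho)\big)^j,\qquad 0\le j\le J=\lceil2\rho/q\rceil.$$

At scale $\tau$, lines $e,f$ are *neighbors* if $e=f$ or $|\langle v_e,v_f\rangle|\ge\tau^{16}$. They are *close* if they have a common neighbor. A *cluster* is a set of at most $\tau^{-12}$ lines that is connected under closeness.

We have $\sum_f k_f\langle v_e,v_f\rangle^2=\|v_e\|^2\le1/\chi$ and $k_f\ge\chi$. Thus each line has at most $1+\chi^{-2}\tau^{-32}$ neighbors, whatever the size and topology of the grid.

**Lemma 3.** *Under Assumption 1, there are $q_0,C_0>0$, depending only on $\gamma$, such that the following holds for $q\le q_0$. There are a scale $\tau=\tau_j$ with $1\le j\le J$, a cluster $S$ at that scale, and a continuous path in $[-\tau^{-5},\tau^{-5}]^S$ starting at $0$, along which*

$$\|z(\alpha)\|\le5q/\tau+C_0\tau,\qquad U(z(\alpha))\le E_{\rm cr}+C_0q.$$

*At its endpoint $\|z(\alpha)\|\ge2r$, and either $\|\xi(\alpha)\|_{\mathcal E}\le C_0\tau$ or $U(z(\alpha))\le0$.*

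*Proof:* See Appendix E. □

### D. An Approximation Scheme

Put $C_1=C_0+1+2/\chi$. For each scale $\tau=\tau_j$, $1\le j\le J$, and each cluster $S$ at that scale, do the following.

1. List the points $\alpha\in(\tau^{13}\mathbb Z)^S$ with $|\alpha_e|\le\tau^{-5}$ and $\|z(\alpha)\|\le6q/\tau$. Join two points if each coordinate differs by at most $\tau^{13}$.
2. Mark $\alpha$ as a *target* if $\|z(\alpha)\|\ge r$ and either $\|\xi(\alpha)\|_{\mathcal E}\le C_1\tau$ or $U(z(\alpha))<gr^2/2$.
3. If a target can be reached from $0$, find a path to one that minimizes the largest value of $U(z(\alpha))$ at its vertices.

Let $c_*$ be the least of these values. The output is $\hat E=c_*-C_2q$, with a constant $C_2$ fixed in the proof.

**Theorem 3.** *Let the grid satisfy Assumption 1, let $\delta^*$ be given, and let $\varepsilon\in(0,1)$. Take $q$ to be $\varepsilon$ times a sufficiently small constant depending on $\gamma$. The scheme yields a level $\hat E$ and balanced injections $P'$ having an operating point, such that, in the original units,*

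$$(1-\varepsilon)\,E_{\rm cr}(P')\le\hat E\le E_{\rm cr}(P),\qquad \|P'-P\|_*\le\varepsilon\sqrt{a_{\min}}. \tag{4}$$

*It uses $O(n^3)+f(\rho,\gamma,\varepsilon)\,\ell^2$ arithmetic operations and evaluations of elementary functions, for a function $f$ of these three parameters alone.*

*Proof:* See Appendix F. □

**Remark 3.** If line strengths differ by at most a factor $\kappa$, then $\rho$ is at most $\kappa$ times the minimum degree. On planar grids, $\rho\le5\kappa$.

**Remark 4.** The certificate $\hat E\le E_{\rm cr}(P)$ concerns the actual injections. Only its accuracy refers to $P'$. In particular, $\hat E$ is at least $1-\varepsilon$ times any level that is valid for all injections in the ball in (4).

**Remark 5.** Unless P = NP, no algorithm achieves (4) in time polynomial in the input size, $\rho$ and $1/\varepsilon$. This follows from (5) in Appendix D with $\varepsilon=1/\Lambda$, since the planar grids there have $a_{\min}=1$ and $\rho\le3\Lambda$.

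**Remark 6.** The level $\hat E$ gives a simulation-free resiliency certificate of the kind sought in [1]. While line $\{u,v\}$ is out, completing squares gives $\dot V\le a_{uv}^2(d_u^{-1}+d_v^{-1})/4$. By Lemma 1, a grid initially at $\delta^*$ recovers if the line is reclosed before time $4\hat E/[a_{uv}^2(d_u^{-1}+d_v^{-1})]$.

## V. Illustrations

### A. 2-Bus System

Take the line data of [1], namely $a=0.2$ and $\theta=\gamma=\pi/6$. Then

$$E_{\rm cr}=a[2\cos\theta-(\pi-2\theta)\sin\theta]\approx0.137.$$

The bounds of Theorem 1 are $E_{\rm q}\approx0.052$ and $2\lambda=0.4$.

### B. Ring with One Weak Line

Consider an unloaded ring with one line of strength $1$ and $X\Lambda$ lines of large strength $\Lambda$. As long as the strong lines have angles at most $\pi/2$, the angle $y$ of the weak line at an equilibrium solves

$$y+X\Lambda\arcsin(\Lambda^{-1}\sin y)=0.$$

As $\Lambda\to\infty$, this becomes $y+X\sin y=0$, which has a nonzero root exactly when $X\ge4.603\ldots$

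For $X=4$ there is no such root, and $E_{\rm cr}\ge\Lambda$. For $X=5$ there is a simple root near $4.10$, and $E_{\rm cr}\le3.3$. The quadratic certificate is about $0.98$ in the first case and $0.94$ in the second. The proof of Theorem 2 couples many such rings, each tuned to the threshold.

## VI. Conclusions and Path Forward

For lossless grids satisfying Assumption 1, a quadratic certificate has the best worst-case exponent available in polynomial time, unless P = NP. When $\rho$ is bounded, the critical energy can be approximated to any fixed accuracy, in the backward sense, in polynomial time.

Theorem 3 is a complexity result and is not yet a practical procedure. Our bound on $f$ is roughly doubly exponential in $\rho/\varepsilon$, and reducing it is the most useful next step. We have not settled whether the perturbation of $P$ can be removed for bounded $\rho$. Losses, voltage dynamics and the fault-dependent controlling UEP are outside the scope of these results.

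## VII. Appendix

### A. Proof of Lemma 1

The gradient $\nabla U$ is smooth and periodic in every angle. Hence $U$ is Lipschitz, and any sequence along which $\nabla U\to0$ approaches the set of equilibria.

The basin $\mathcal A$ is open, and $U\ge0$ on its closure. Its boundary is invariant and has positive distance from $0$. A gradient trajectory in $\partial\mathcal A$ therefore has $\int\|\nabla U\|^2dt<\infty$, so $\nabla U\to0$ along a sequence of times.

For (a), suppose that the path meets $\partial\mathcal A$. Continue it from there by the gradient flow, and then by a short segment to a nonzero equilibrium. The height stays below $E_{\rm cr}$, a contradiction.

For (b), take a path of height below $c$ to another equilibrium. It meets $\partial\mathcal A$, and we follow the flow from that point.

For (c), $V$ is nonincreasing. So $x(t)$ stays joined to $0$ by paths of height at most some $c<E_{\rm cr}$. By (a), $U(x(t))\ge0$, and hence $\dot\delta\in L^2$. Equation (1) bounds the first three derivatives of $\delta$. Barbalat's lemma gives $\dot\delta,\ddot\delta\to0$, so $\nabla U\to0$. Thus $x(t)$ approaches the set of equilibria. Since $c<E_{\rm cr}$, it can approach only $0$. □

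### B. Proof of Theorem 1

By (2), on $\mathcal P$ we have, for every line $e$,

$$U\ge\frac g2\sum_f a_fy_f^2\ge\frac{g\,y_e^2}{2\bar R}.$$

A path to another equilibrium meets $\partial\mathcal P$, where some $|y_e|\ge\nu$. Thus $E_{\rm cr}\ge E_{\rm q}$.

Choose the side $S$ of a minimum cut whose total injection $P_S$ is nonnegative. Advancing all its angles by $t\in[0,2\pi]$ leads to another equilibrium. Along this path,

$$U=(1-\cos t)\sum_{e\in\text{cut}}k_e-(t-\sin t)P_S\le2\lambda.$$

Clearly $\bar R\le1/a_{\min}$, so $\lambda\bar R\le\rho$. Next, sort the entries of any vector $x$, and let $G$ be its range. Each of the $n-1$ gaps between consecutive entries is spanned by lines of total strength at least $\lambda$. The square of a sum of gaps is at least the sum of their squares. Hence $\sum_e a_ey_e^2\ge\lambda G^2/(n-1)$, which gives $\lambda\bar R\le n-1$.

Now let all $a_e=1$. The case $\lambda=1$ is trivial, so assume $\lambda\ge2$ and put $b=\lfloor\lambda/2\rfloor$. Group the gaps into at most $4n/\lambda$ windows of at most $b$ consecutive gaps. Consider a window of range $G_i>0$.

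If a bus has its value in the middle third of this range, it has at least $\lambda-b\ge\lambda/2$ neighbors outside the window. Each line to such a neighbor spans at least a third of the range. If there is no such bus, at least $\lambda$ lines span the middle third. Therefore

$$\sum_e y_e^2\ge\frac{\lambda}{18}\sum_i G_i^2\ge\frac{\lambda^2G^2}{72n}.$$

It follows that $\lambda\bar R\le\min\{\lambda,72n/\lambda\}\le9\sqrt n$. □

### C. Proof of Lemma 2

We reduce from Exact Cover, which is NP-complete [18]. Given sets $S_i$, it asks whether some subfamily partitions the ground set. Introduce unknowns $z,x_i,u_i\in\{0,\pm1\}$ and the equations

$$2x_i-z-u_i=0\quad\text{for each set},\qquad \sum_{i:\,j\in S_i}x_i-z=0\quad\text{for each element }j.$$

If $z=0$, all unknowns vanish. If $z=1$, the first equations allow exactly $x_i\in\{0,1\}$. The case $z=-1$ is symmetric. So this system, written $Ms=0$, has a nonzero solution exactly when an exact cover exists. Note that $|M_{ji}|\le2$.

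Draw a plane directed graph as follows.

- Each unknown $i$ has a horizontal track, directed to the right. Both ends of all tracks are joined, by nested arcs, to one vertex $o$ below them.
- Each equation $j$ has a vertex above all tracks.
- Each $M_{ji}\ne0$ has a wire from its own point on track $i$ up to vertex $j$. Its weight is $|M_{ji}|$. It is directed upward if $M_{ji}>0$ and downward otherwise. Wires are ordered by $j$, so they cross only tracks.
- Each track starts with weight $5+\sum_{j,i}|M_{ji}|$. Its weight decreases by $M_{ji}$ at the foot of the corresponding wire, so it is always at least $5$.

Make every foot and every crossing a vertex. Consider a circulation in which each edge carries its weight times a value in $\{0,\pm1\}$.

At a foot, let $p$ be the incoming track weight, $s,s'$ the values on the track, and $t$ the value on the wire. Conservation reads $p(s-s')=M_{ji}(t-s')$. The right side has modulus at most $4<p$, so $s=s'=t$. The same argument shows that the track and the wire each keep their value through a crossing.

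Thus each track and its wires share one value $s_i$. Conservation at the equation vertices says $Ms=0$. Conservation at $o$ follows from conservation everywhere else.

Let $H$ be the planar dual, with the weights as lengths. Circulations of a connected plane graph are exactly the vectors of vertex differences on its dual. So foldings of $H$ correspond to nonzero solutions of $Ms=0$. All lengths are polynomially bounded. □

### D. Proof of Theorem 2

Take an instance of Lemma 2 and put $N=\sum_e w_e$. We may assume that $N$ exceeds any fixed constant. Fix an integer $p\ge15$, and set

$$\eta=N^{-8},\qquad\sigma=N^{-11},\qquad\Lambda=N^p.$$

In this proof $|\cdot|$ is the Euclidean norm, and constants in $O(\cdot)$ are absolute. We construct grids of types (a) and (b), with $O(N\Lambda)$ and $O(N\Lambda^2)$ buses respectively, such that

$$\begin{aligned}&\text{a folding exists}&&\Longrightarrow\ E_{\rm cr}(0)=O(N),\\&\text{no folding exists}&&\Longrightarrow\ E_{\rm cr}(P')\ge\Lambda/4\ \text{ whenever }\|P'\|_*\le1/\Lambda.\end{aligned}\tag{5}$$

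Here $P'$ ranges over profiles having an operating point. For $p$ large in terms of $\varepsilon$, the gap $\Lambda/O(N)$ exceeds the stated factors, which proves the theorem.

*Step 1: The threshold.* Let $y_0\in(\pi,3\pi/2)$ solve $\tan y_0=y_0$, and put $\beta=-1/\cos y_0\approx4.603$. The minimum of $(\sin y)/y$ is $-1/\beta$, attained only at $\pm y_0$. Hence

$$\Phi(y)=y+\beta\sin y$$

satisfies $y\Phi(y)\ge0$. Its only zeros are a simple one at $0$ and double ones at $\pm y_0$, with $\Phi''(y_0)=y_0$. For small $t$, the bound $|\Phi(y)|\le t$ places $y$ within $O(\sqrt t)$ of a zero. Note that $\sin(y_0s)=-y_0s/\beta$ for $s\in\{0,\pm1\}$.

*Step 2: A resistor network.* Give edge $e=(u,v)$ of $H$ the resistance $\eta w_e$. Add a node $u_e$, joined to $u$ by the resistance $\beta+\sigma-\eta w_e$. Call the pair $(u_e,v)$ a *port*.

Inject currents $f_e$ at $u_e$ and withdraw them at $v$. By Thomson's principle, the port voltages are $Zf$, where

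$$Z=(\beta+\sigma)I-\eta D.$$

Here $D$ is symmetric, and $f^TDf$ is the squared norm of the projection of $f$ onto the cycle space of $H$, in the inner product $\sum_e w_ef_ef'_e$. Thus $0\preceq D\preceq NI$, and $Ds=0$ for every folding $s$.

For any other nonzero $s\in\{0,\pm1\}^{E(H)}$, the signed sum of $w_es_e$ around some cycle is a nonzero integer. That cycle has squared norm at most $N$, so

$$s^TDs\ge1/N. \tag{6}$$

*Step 3: The grids.* For (a), put a line of strength $1$ across each port, drawn beside its edge of $H$. Replace each resistance $R$ by a path of $\lceil\Lambda R\rceil$ lines of strength $\Lambda$. Replace each vertex of $H$ by a path of such lines, with one bus for each incident branch, in cyclic order. The grid is planar and has maximum degree three.

For (b), further replace each bus by a clique of $\Lambda$ buses, and each line of strength $\Lambda$ by a perfect matching between the two cliques. These lines have strength $1$. Each port line is kept as a single line between its two cliques.

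In both grids, call the lines other than port lines the *backbone*. It is connected and spans all buses. Within the backbone, each line has effective resistance at most $3/\Lambda$. In (b), this holds because a clique line has resistance at most $2/\Lambda$, and the ends of a matching line are joined by $\Lambda$ line-disjoint paths of length at most three.

Let $\tilde Z$ be the port resistance matrix of the backbone. Then

$$Z\preceq\tilde Z\preceq Z+O(N^2/\Lambda)\,I. \tag{7}$$

The left inequality is Rayleigh monotonicity. For the right one, the electrical flow of Step 2 is acyclic. It therefore extends to the backbone in (a) with $O(\sqrt N|f|)$ on each line, and the added resistance totals $O(N/\Lambda)$. In (b), spread each port current evenly over its two cliques and use the matchings evenly. This costs at most $2|f|^2/\Lambda$ more. In particular, $4I\preceq\tilde Z\preceq5I$.

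*Step 4: Linearizing the backbone.* Write $\|x\|_B^2$ for the sum of $a_ly_l^2$ over the backbone, and $y$ for the vector of port angles. Then

$$|y|^2\le5\|x\|_B^2,\qquad \|x\|^2\le6\|x\|_B^2,\qquad y_l^2\le3\|x\|_B^2/\Lambda\ \text{ on the backbone}. \tag{8}$$

Suppose that $\|x\|_B=O(\sqrt N)$ and that the backbone flows $a_l\sin y_l$ balance port injections $f$ together with $P'$, where $\|P'\|_*\le1/\Lambda$. Replacing $\sin y_l$ by $y_l$ changes the injections by a vector whose norm dual to $\|\cdot\|_B$ is at most

$$\tfrac16\max_l y_l^2\,\|x\|_B=O(N^{3/2}/\Lambda).$$

Thus $y=\tilde Zf+O(N^{3/2}/\Lambda)$ and $|f|=O(\sqrt N)$. By (7),

$$y=Zf+O(N^{-12}). \tag{9}$$

With $\Phi$ and $\sin$ acting on each coordinate, define

$$G(y)=y+Z\sin y=\Phi(y)+(\sigma I-\eta D)\sin y.$$

Call a state *tame* if all backbone angles have modulus at most $\pi/2$. Tame states satisfy $U\ge(4/\pi^2)\|x\|_B^2$.

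*Step 5: No folding exists.* Let $x$ be a tame equilibrium for $P'$, so that $f=-\sin y$. Pairing the balance equations with $x$ gives

$$\tfrac2\pi\|x\|_B^2\le\sqrt N\,|y|+\|x\|/\Lambda.$$

Hence $\|x\|_B=O(\sqrt N)$ by (8), and $G(y)=O(N^{-12})$ by (9). It follows that $|\Phi(y)|=O(N^{-13/2})$.

By Step 1, each $y_e$ is within $O(N^{-13/4})$ of $y_0s_e$ for some $s_e\in\{0,\pm1\}$. Therefore $s^T\Phi(y)\ge0$ and $\sin y=-(y_0/\beta)s+O(N^{-11/4})$. If $s\ne0$, then (6) gives

$$s^TG(y)\ge\frac{y_0}{\beta}\big(N^{-9}-N^{-10}\big)-O(N^{-37/4}).$$

This contradicts $s^TG(y)=O(N^{-23/2})$. So $s=0$, and $x$ is the operating point.

A path to any other equilibrium must therefore pass through a tame state with a backbone angle of modulus $\pi/2$. There $\|x\|_B^2\ge\pi^2\Lambda/12$, and

$$U(x)-P'^Tx\ge\frac4{\pi^2}\|x\|_B^2-\frac{\sqrt6}{\Lambda}\|x\|_B\ge\frac\Lambda4.$$

At the operating point, $U-P'^Tx\le0$ by convexity on $\mathcal P$. This proves the second implication in (5).

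*Step 6: A folding $s$ exists.* Take $P'=0$. Minimize $U$ over the compact set of tame states whose port angles satisfy

$$s_ey_e\in[y_0,\,y_0+N^{-5}]\ \text{ if }s_e\ne0,\qquad |y_e|\le N^{-5}\ \text{ if }s_e=0.$$

The state of the linear backbone with $y=y_0s$ has $\|x\|_B^2=y^T\tilde Z^{-1}y=O(N)$. It belongs to this set and has $U=O(N)$. Hence the minimizer also has $\|x\|_B^2=O(N)$. By (8), none of its backbone constraints is active.

The optimality conditions now say that the backbone flows balance some port injections $f$. They also say that $f_e+\sin y_e$ vanishes if $y_e$ is interior to its interval. It is nonnegative at the left endpoint and nonpositive at the right endpoint.

Since $Ds=0$, throughout the box we have $\eta D\sin y=O(N^{-23/2})$ and $|G(y)|=O(N^{-9/2})$. Also $\beta Z^{-1}=I+O(N^{-7})$. By (9), $f+\sin y=Z^{-1}G(y)+O(N^{-12})$, so

$$\beta(f_e+\sin y_e)=\Phi(y_e)+\sigma\sin y_e+O(N^{-23/2}).$$

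We evaluate the sign at each endpoint.

- At $y_e=s_ey_0\ne0$, the second term dominates. It has order $N^{-11}$ and sign $-s_e$.
- At $y_e=s_e(y_0+N^{-5})$, the first term dominates. It has order $N^{-10}$ and sign $s_e$.
- At $y_e=\pm N^{-5}$, the first term dominates and has sign $\pm$.

Each case contradicts the optimality conditions. So the minimizer is interior and is a nonzero equilibrium. Along the segment joining it to $0$, we have $U\le\frac12\|x\|^2=O(N)$. This proves the first implication in (5). □

### E. Proof of Lemma 3

Here $C$ denotes constants depending only on $\gamma$, and $q$ is small in terms of $\gamma$. We use $k_e\ge\chi$ and $a_e\le k_e/\chi$. These give $|y_e|\le\|x\|/\sqrt\chi$ and $\|\nabla U(x)\|\le\|x\|/\chi$. By (2),

$$\max_e|y_e|\le\nu\quad\Longrightarrow\quad\langle\nabla U(x),x\rangle\ge g\|x\|^2,\quad U(x)\ge\tfrac g2\|x\|^2. \tag{10}$$

This applies on the ball $\|x\|\le4r$, which therefore lies in $\mathcal A$.

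*Step 1: A short descent path.* Define

$$c_j=\inf\{U(x):\ x\in\mathcal A,\ \|x\|\ge4r,\ \|\nabla U(x)\|\le\tau_j\}.$$

Apply Lemma 1(b) and move slightly into $\mathcal A$. With Theorem 1, this shows

$$0\le c_0\le\dots\le c_J\le E_{\rm cr}\le2\rho.$$

Choose $j\ge1$ with $c_j-c_{j-1}\le q$, and write $\tau=\tau_j$.

Take a point in the set defining $c_j$ with $U\le c_j+q$, and follow its gradient trajectory to $0$. Restart time at the last point with $\|\nabla U\|\le\tau$ before it enters the ball $\|x\|\le4r$. Call the resulting trajectory $x(t)$. Then $U(x(t))\le E_{\rm cr}+q$.

Outside the ball the gradient is at least $\tau$, and it exceeds $\tau_{j-1}$ once $U<c_{j-1}$. The length of this part is thus at most $2q/\tau+2\rho/\tau_{j-1}=3q/\tau$. Its duration is at most $4\rho/\tau^2\le2q^2\tau^{-3}$. Inside the ball the norm decays exponentially, by (10). Since $4r<2\le2q/\tau$, we obtain

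$$\|x(t)\|\le5q/\tau,\qquad\int_0^\infty\|x(t)\|^2dt\le50q^4\tau^{-5}+C. \tag{11}$$

*Step 2: Few lines generate the path.* Define $\alpha(t)$ by

$$\alpha_e(0)=-a_eh_e'\big(y_e(x(0))\big),\qquad\dot\alpha_e=-\alpha_e-a_eh_e'\big(y_e(x(t))\big).$$

Then $\alpha(t)\to0$. Since $\nabla U(x)=x+\sum_e a_eh_e'(y_e)v_e$, we have

$$x(t)-z(\alpha(t))=e^{-t}\nabla U(x(0)).$$

Let $b_e=\sup_t|\alpha_e(t)|$. From $|h_e'(y)|\le y^2/2$ and (11),

$$\sum_e b_e\le\frac1{2\chi}\Big(\|x(0)\|^2+\int_0^\infty\|x\|^2dt\Big)\le\tau^{-5}.$$

The set $F=\{e:b_e\ge\tau^7\}$ therefore has at most $\tau^{-12}$ elements. A superscript will denote restriction of $\alpha$ to a set, with zeros elsewhere. We have $\|\alpha-\alpha^F\|_{\mathcal E}^2\le\tau^2/\chi$. Writing $z_F=z(\alpha^F)$, it follows that

$$\|x(t)-z_F(t)\|\le C\tau,\qquad U(z_F(t))\le E_{\rm cr}+Cq. \tag{12}$$

At $t=0$,

$$\xi_e(\alpha^F)=(\alpha_e^F-\alpha_e)+a_e\big[h_e'(y_e(z_F))-h_e'(y_e(x))\big].$$

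Thus $\|\xi(\alpha^F(0))\|_{\mathcal E}\le C\tau$.

*Step 3: The energy splits over clusters.* Let $S_1,S_2,\dots$ be the components of $F$ under closeness. Put $z_i=z(\alpha^{S_i})$ and $Y_e=\sum_i|y_e(z_i)|$. Minkowski's inequality gives

$$\sum_e k_eY_e^2\le\Big(\sum_i\|z_i\|\Big)^2\le C\tau^{-10}. \tag{13}$$

Lines in different components are not neighbors, so

$$\Big|\,\|z_F\|^2-\sum_i\|z_i\|^2\Big|\le\tau^{16}\tau^{-10}=\tau^6.$$

In particular, $\|z_i\|\le5q/\tau+C\tau$.

For any line $e$, at most one component contains a neighbor of $e$. The other components together contribute at most $\tau^{16}\tau^{-5}=\tau^{11}$ to $Y_e$. By (3),

$$\Big|h_e(y_e(z_F))-\sum_i h_e(y_e(z_i))\Big|\le\tau^{11}Y_e^2.$$

Multiplying by $a_e$, summing, and using (12) and (13), we get

$$\sum_iU(z_i(t))\le E_{\rm cr}+Cq\qquad\text{for all }t. \tag{14}$$

*Step 4: Each cluster is almost an equilibrium at $t=0$.* Fix $i$. If $e$ has a neighbor in $S_i$, then $e\in F$ exactly when $e\in S_i$. In that case

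$$|\xi_e(\alpha^{S_i})-\xi_e(\alpha^F)|\le a_e\tau^{11}Y_e.$$

If $e$ has no neighbor in $S_i$, then $e\notin S_i$ and $|\xi_e(\alpha^{S_i})|\le a_e\tau^{11}Y_e$. With (13) and Step 2, this gives $\|\xi(\alpha^{S_i}(0))\|_{\mathcal E}\le C\tau$.

*Step 5: Choosing one cluster.* We have $\|x(0)\|\ge4r$ and $\|\nabla U(x(0))\|\le\tau<4gr$. By (10), some line has $|y_e(x(0))|>\nu$. By (12) and Step 3, some $i$ has $|y_e(z_i(0))|\ge\nu/2$. Hence $\|z_i(0)\|\ge2r$.

Suppose that all terms in (14) are nonnegative at all times. Then $\alpha^{S_i}(t)$, run from $t=\infty$ to $t=0$, is the required path.

Otherwise, let $t_0$ be the supremum of the times at which some term is negative. It is finite, because every $z_i(t)$ tends to $0$ and $U\ge0$ on the ball of radius $4r$. By continuity, some $i$ has $U(z_i(t_0))\le0$ and $\|z_i(t_0)\|\ge4r$. All terms in (14) are nonnegative for $t\ge t_0$. So $\alpha^{S_i}(t)$, run from $t=\infty$ to $t=t_0$, is the required path. □

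### F. Proof of Theorem 3

*Validity.* Sample the path of Lemma 3 so that consecutive points differ by less than $\tau^{13}$ in each coordinate. Round them toward zero to the lattice. This gives a path in the search graph. Rounding moves each point by at most $\tau^{7}/\sqrt\chi\le\tau$ in the norm $\|\cdot\|_{\mathcal E}$.

On the ball $\|x\|\le6q/\tau$, such a move changes $U$ by at most $Cq$. The map $\xi$ is Lipschitz with constant $1+2/\chi$. Hence, for small $q$, the rounded endpoint is a target. Therefore $c_*\le E_{\rm cr}+C_2q$ for a constant $C_2$ depending only on $\gamma$. With this constant, $\hat E\le E_{\rm cr}(P)$.

*Accuracy.* Take a path attaining $c_*$, and let $\tau$ be its scale. Join the images of its vertices under $z$ by segments. The resulting path runs from $0$ to a point $\hat x$ with $\|\hat x\|\ge r$. It stays in the ball of radius $6q/\tau$ and has height at most $\hat E+Cq$. It meets the sphere $\|x\|=r$, so (10) gives $\hat E\ge gr^2/2-Cq$.

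Suppose first that $U(\hat x)<gr^2/2$. The gradient trajectory from $\hat x$ cannot meet that sphere, so $\hat x\notin\mathcal A$. Lemma 1(a) gives $E_{\rm cr}(P)\le\hat E+Cq$, and we take $P'=P$.

Otherwise, $p=\nabla U(\hat x)$ satisfies $\|p\|\le C_1\tau<gr$. Put $P'=P+Lp$ and $U'=U-\langle p,\cdot\rangle$. Then $\hat x$ is an exact equilibrium for $P'$.

By (10), the outward derivative of $U'$ on the sphere $\|x\|=r$ is positive. So $U'$ has a minimizer $x'$ in the interior of that ball. It is the operating point for $P'$, it differs from $\hat x$, and $U'(x')\ge-C_1\tau r$.

Go from $x'$ to $0$ along a segment, where $U'\le0$ by convexity. Then follow the path to $\hat x$, where $|U'-U|\le6C_1q$. This shows $E_{\rm cr}(P')\le\hat E+Cq$.

In both cases $\|P'-P\|_*\le Cq$. Since $\hat E\ge gr^2/4$ for small $q$, taking $q$ to be a small multiple of $\varepsilon$ proves (4).

*Running time.* Computing $L^\dagger$ takes $O(n^3)$ operations. All products $\langle v_e,v_f\rangle$ then take $O(\ell^2)$ more. The degree of the closeness graph and the size of a cluster are bounded in terms of $\rho,\gamma,\varepsilon$. So the number of clusters, over all scales, is at most $\ell$ times a function of these parameters. The size of each search graph is bounded in the same way. Evaluating $\|z\|$, $U$ and $\xi$ at one of its points takes $O(\ell|S|)$ operations. The stated bound follows. □
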